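# A square-root law for covariate balancing in estimating individualized treatment rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning an individualized treatment rule (ITR) directly from observational data requires weights that remove confounding. Energy and kernel balancing weights need no propensity model, and they have been credited with also balancing the spectrum of the weighted design matrix. We determine how many observations they need when the number $p$ of covariates grows. Suppose the outcome means are sums of ridge polynomials of degree below $k$, so that $k=2$ is the linear model. For covariates on a sphere, we prove that energy balancing needs about $p^k$ observations and that no rotation-invariant kernel does better, however it is tuned. With fewer observations, the learned rule can converge to the worst rule. The proof rests on a high-dimensional limit theorem for the weights themselves. We then construct spectral balancing weights, computable in polynomial time, that need only about $p^{k/2}$ observations for every well-conditioned sub-Gaussian covariate distribution and every propensity score with overlap. The exponent $k/2$ is optimal in worst-case conditional risk among all estimators linear in the outcomes, even in a randomized trial.

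## 1 Introduction

Patients differ in how they respond to treatment, and an *individualized treatment rule* (ITR) uses their covariates to choose among the options. Direct learning estimates such a rule by weighted regression, without modeling the part of the outcome common to all treatments [13]. In an observational study, the weights alone must keep that part from being mistaken for a treatment effect.

Lee, Huling and Chen [12] proposed using *distributional covariate balancing weights* for this purpose, in particular the energy balancing weights of [10]. Their computational and statistical bounds are governed by the spectrum of a weighted design matrix, and they argued that distributional balancing makes this spectrum nearly optimal. That argument treats the weighted covariate distributions of the arms as equal, and their estimation theorem assumes no treatment-free effect. This leaves open how much data the weights need in order to work. The question is a practical one: their simulations have $p$ up to $60$ and $n$ at most $1000$.

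We answer it when $n$ is polynomial in $p$. Our main finding is that *distributional balancing needs the square of the sample size that spectral balancing needs, and the latter sample size is optimal.* For linear outcomes the two sizes are $p^2$ and $p$.

**Related Work.** Existing guarantees for energy balancing [10] concern fixed dimension. So do results showing that penalized kernel weights converge to *inverse probability weights* (IPWs) [3, 14]. In growing dimension, kernel matrices behave like a low-degree part plus a multiple of the identity [7, 8]. As a result, kernel regression fits only polynomials [8] and kernel tests detect only low-order moments [17]. We use a Gram matrix estimate from [8]. Its regression results do not apply here, because balancing weights solve a program with $n$ inequality constraints under covariate shift. The limit that we find is the population version of stable balancing weights [18].

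Our positive result follows the balancing literature in using the IPWs as a feasible point [9, 11]. Spectral reweighting has been used for matrix completion [4]. The square-root saving from sum-of-squares relaxations, and the Cauchy–Schwarz step for odd orders, are known from tensor completion [1]. We combine these ideas with the certificates of [6] to handle general sub-Gaussian covariates.

**Contributions.**

- **Limit of Energy Balancing.** We identify the limit of the nonnegative, unpenalized weights for an arbitrary propensity score, and determine exactly when it is the IPW (Theorem 3.1).
- **A Barrier for Distributional Balancing.** Below $p^k$ observations, every rotation-invariant kernel can yield the worst rule (Theorem 3.2). For energy balancing, the failure to balance extends well beyond the sphere (Proposition 3.3).
- **Optimal Spectral Balancing.** We give model-free weights that succeed above $p^{k/2}$ observations (Theorem 3.4), with matching lower bounds (Theorem 3.6).

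## 2 Methods for ITR Estimation

### 2.1 Model Setup

**Weighted Direct Learning.** We observe $n$ independent copies of $(X,A,Y)\in\mathbb R^p\times\{1,\dots,K\}\times\mathbb R$, with no unmeasured confounding. Write
$$\pi_a(x)=\mathbb P(A=a\mid X=x),\qquad m_a(x)=\mathbb E[Y\mid X=x,A=a],\qquad T_{ia}=\mathbf 1(A_i=a).$$
A rule $\mathsf d$ has value $V(\mathsf d)=\mathbb E\,m_{\mathsf d(X)}(X)$.

Let $u_1,\dots,u_K\in\mathbb R^{K-1}$ be the unit vertices of a regular simplex. Then $\sum_au_a=0$ and $\sum_au_au_a^T=c_KI$, where $c_K=K/(K-1)$. Given weights $w_i\ge0$, angle-based direct learning [12, 13] computes a minimizer $\hat B\in\mathbb R^{p\times(K-1)}$ of
$$\mathcal L(B)=\frac1{2n}\sum_iw_i\big(c_KY_i-u_{A_i}^TB^TX_i\big)^2 \tag{1}$$
and recommends the treatment $\arg\max_au_a^T\hat B^Tx$. The Hessian of (1) is the weighted design matrix
$$\Psi=\frac1n\sum_iw_i\phi_i\phi_i^T,\qquad\phi_i=u_{A_i}\otimes X_i.$$
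The target is the coefficient that an infinite, equally allocated trial would give:
$$B_\star=\Sigma^{-1}\sum_a\mathbb E[Xm_a(X)]u_a^T,\qquad\Sigma=\mathbb E XX^T.$$
If $m_a(x)=\mu(x)+u_a^TB^Tx/c_K$, then $B_\star=B$ whatever the treatment-free effect $\mu$, and $B_\star$ gives the optimal rule.

**Assumption 2.1.** We have $\pi_a\ge\eta>0$, $\operatorname{Var}(Y\mid X,A)\le\sigma^2$ and $\Sigma\succeq I/C_0$. For every unit vector $v$, the variable $v^TX$ has sub-Gaussian norm at most $C_0$.

**Outcome Class and Risk.** Fix $k\ge2$. Let $\mathcal M_k$ consist of the shallow polynomial networks, of any width,
$$m(x)=\sum_j\beta_j(v_j^Tx)^{d_j},\qquad\|v_j\|=1,\quad 0\le d_j\le k-1,\quad\sum_j|\beta_j|\le1.$$
As in [11], we use the worst-case conditional risk
$$\mathcal R(\hat B)=\sup\ \mathbb E\big[\|\hat B-B_\star\|_F^2\mid(X_i,A_i)_{i\le n}\big]^{1/2}.$$
The supremum is over outcome distributions with all $m_a\in\mathcal M_k$ and variances at most $\sigma^2$.

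Limits are taken as $p\to\infty$ with $n=\lceil p^\alpha\rceil$. Positive constants $c,C$ may depend on $k,K,\eta,C_0,\alpha$ and $\sigma>0$. We call $X$ *spherical* if it is uniform on the sphere of radius $\sqrt p$.

### 2.2 Distributional and Spectral Balancing Weights

Both kinds of weights are computed arm by arm. For arm $a$, put $r_i=T_{ia}w_i-1$.

**Distributional Balancing.** Given a kernel $\kappa$ and a penalty $\zeta\ge0$, solve
$$\min\ \sum_{i,j}r_ir_j\kappa(X_i,X_j)+\zeta\sum_iT_{ia}w_i^2\quad\text{subject to}\quad w\ge0,\quad\sum_iT_{ia}w_i=n. \tag{2}$$
*Energy balancing* is the case $\kappa(x,y)=-\|x-y\|$ and $\zeta=0$. It is the program of [10, 12], with each arm rescaled to total weight $n$.

On the sphere, a continuous, rotation-invariant, conditionally positive definite kernel has the form
$$\kappa(x,y)=\sum_{j\ge0}\kappa_jQ_j(x^Ty/p),\qquad\kappa_j\ge0\ \text{ for }j\ge1,$$
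where $Q_j$ is the Gegenbauer polynomial with $Q_j(1)=1$. We call $\kappa$ *admissible* if infinitely many $\kappa_j$ are positive. Every such kernel that distinguishes distributions is admissible, including the energy, Gaussian and Matérn kernels at any bandwidth.

**Spectral Balancing.** A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials in $v\in\mathbb R^p$ of degree at most $2k$ that satisfies
$$\tilde{\mathbb E}1=1,\qquad\tilde{\mathbb E}f^2\ge0,\qquad\tilde{\mathbb E}[(\|v\|^2-1)f]=0$$
whenever the degrees permit. For a tensor $M$ of order $d\le k$, define
$$\|M\|_{\rm s}=\sup_{\tilde{\mathbb E}}\big|\tilde{\mathbb E}\langle M,v^{\otimes d}\rangle\big|.$$
This is at least $\sup_{\|v\|=1}|\langle M,v^{\otimes d}\rangle|$, and it equals the spectral norm for symmetric matrices. The *spectral balancing weights* solve
$$\min_{0\le w_i\le1/\eta}\ \max_{0\le d\le k}\Big\|\frac1n\sum_ir_iX_i^{\otimes d}\Big\|_{\rm s}. \tag{3}$$
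This is a semidefinite program of size polynomial in $n$ and $p^k$. Solving it to accuracy $1/n$ suffices. For $k=2$, it matches the total weight, the mean, and the second-moment matrix of each arm to the pooled sample, the last in spectral norm.

## 3 Statement of results

### 3.1 Limits of Distributional Balancing

Let $\mathcal P_\ell$ be the polynomials of degree at most $\ell$, and let $\|f\|_s$ denote the $L^s$ norm under the law of $X$. Define $w_a^{(\ell)}$ as the solution of
$$\min_{w\ge0}\ \mathbb E[\pi_aw^2]\quad\text{subject to}\quad\mathbb E[\pi_awf]=\mathbb Ef\ \text{ for all }f\in\mathcal P_\ell. \tag{4}$$

**Theorem 3.1** (Limit of energy balancing weights). *Let $X$ be spherical, let $\pi_a\ge\eta$ be arbitrary, and let $\ell<\alpha<\ell+1$ for an integer $\ell\ge1$. For the energy balancing weights $\hat w$ and each arm $a$, the following hold.*

**(i)** *$n^{-1}\sum_iT_{ia}\big(\hat w_i-w_a^{(\ell)}(X_i)\big)^2\to0$ in probability.*

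**(ii)** *For $1\le d\le\ell$,*
$$\sup_{f\in\mathcal P_d,\ \|f\|_2\le1}\Big|\frac1n\sum_i(T_{ia}\hat w_i-1)f(X_i)\Big|=O_P(p^d/n).$$

**(iii)** *$\|w_a^{(\ell)}-1/\pi_a\|_2\to0$ if and only if $\inf_{f\in\mathcal P_\ell}\|1/\pi_a-f\|_2\to0$.*

Thus energy balancing acts as moment balancing of order $\lfloor\log n/\log p\rfloor$. Although it has no penalty, it selects the least variable weights with that balance. Parts (i) and (iii) also decide, in this regime, whether the weights converge to the IPWs. That convergence is assumed in the analysis of augmentation in [12, Eq. (38)].

**Theorem 3.2** (Sample complexity of distributional balancing). *Let $X$ be spherical and let $\alpha>1$ be a non-integer.*

**(i)** *(Failure) Suppose $\alpha<k$. There are models with $\pi_a\ge1/(2K)$, Gaussian noise, $m_a=\mu+u_a^TB_\star^Tx/c_K\in\mathcal M_k$ and $\|B_\star\|_F\ge c$ in which the weights (2) give*
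$$\|\hat B+B_\star\|_F\to0\quad\text{in probability}.$$
*This holds uniformly over all admissible kernels and all penalties, so both may be chosen from the data. The learned rule has value $\min_{\mathsf d}V(\mathsf d)+o_P(1)$, while $\max_{\mathsf d}V(\mathsf d)-\min_{\mathsf d}V(\mathsf d)\ge c$. If $k=2$ and $K\ge3$, the condition number of $\Psi$ also stays bounded away from one, although $\Sigma=I$.*

**(ii)** *(Success) If $\alpha>k$, energy balancing gives $\mathcal R(\hat B)\to0$ in probability for all propensity scores $\pi_a\ge\eta$.*

In particular, distributional balancing can reverse the treatment rule for $p\ll n\ll p^2$ even when every outcome mean is linear.

The failure to balance depends neither on spherical symmetry nor on $\alpha$ being a non-integer. In the next result, energy balancing leaves the confounders exactly as imbalanced as they were without weights.

**Proposition 3.3** (General covariates). *Let $X=(U,Z)$ with $U$ uniform on $\{\pm1\}^k$. Let $\pi_1,\pi_2=(1\pm U_1\cdots U_k/2)/K$, and let $\pi_a=1/K$ for $a>2$. Let $Z$ be any random vector independent of $(U,A)$ such that $\mathbb E\|Z\|^2\le Cp$ and $\min_{i\ne j}\|Z_i-Z_j\|^2\ge cp$ with probability tending to one. If $0<\alpha<k$, the energy balancing weights satisfy*
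$$\frac1n\sum_iT_{ia}\hat w_if(U_i)\to\mathbb E[f(U)\mid A=a]$$
*in probability, for every $f$ and $a$.*

### 3.2 Guarantees for Spectral Balancing

For any weights, define
$$\delta(w)=\max_a\ \max_{0\le d\le k}\ \sup_{\|v\|=1}\Big|\frac1n\sum_iT_{ia}w_i(v^TX_i)^d-\mathbb E(v^TX)^d\Big|.$$

**Theorem 3.4** (Spectral balancing). *Suppose Assumption 2.1 holds and $n\ge\max(3,p^{k/2})$. The weights (3) satisfy*
$$\mathbb E\,\delta(\hat w)\le\varepsilon_n:=C(\log n)^C\sqrt{p^{k/2}/n}.$$
*Whenever $\varepsilon_n\to0$, and in particular for $\alpha>k/2$, the following hold.*

**(i)** *(Optimization landscape) $\|\Psi-c_KI\otimes\Sigma\|=O_P(\varepsilon_n)$.*

**(ii)** *(Estimation) $\mathcal R(\hat B)=O_P(\varepsilon_n)$.*

By (i), the condition number of (1) is asymptotically that of an infinite randomized trial. For $k=2$, (ii) gives the rate $\sqrt{p/n}$ up to logarithms. For $k\ge3$, the rule is learned from far fewer observations than the dimension of the space spanned by $\mathcal M_k$, which is of order $p^{k-1}$.

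The proofs of Theorems 3.2 and 3.4 are unchanged if (1) is minimized over an $L_1$-ball containing $B_\star$, as in [12].

### 3.3 Optimality

Our first lower bound is unconditional and concerns the risk $\mathcal R$. The second concerns the weaker goal of consistency when the outcome model is fixed before the covariates are drawn. It uses a standard conjecture on single-index models, for which [5] gives statistical query and low-degree evidence.

**Hypothesis 3.5.** Let $g:\mathbb R\to[-1/2,1/2]$ be orthogonal under $N(0,1)$ to all polynomials of degree below $k$. Let $X\sim N(0,I_p)$, let $v$ be a uniformly random unit vector, and let $\alpha<k/2$. Given $n$ copies of $(X,A)$, no polynomial-time test distinguishes
$$\pi_1,\pi_2=\frac{1\pm g(v^TX)}K,\qquad\pi_a=\frac1K\quad(a>2) \tag{5}$$
from $\pi_a\equiv1/K$ with advantage bounded away from zero.

**Theorem 3.6** (The exponent $k/2$ is optimal).

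**(i)** *Let $X$ be spherical and $0<\alpha\le k/2$. Under any assignment mechanism, known or unknown, every estimator of the form $\operatorname{vec}\hat B=\sum_iY_i\gamma_i$, with vectors $\gamma_i$ depending on $(X_j,A_j)_{j\le n}$, has $\mathcal R(\hat B)\ge c$ with probability tending to one.*

**(ii)** *Assume Hypothesis 3.5, and let $X\sim N(0,I_p)$ and $1<\alpha<k/2$. Consider uniformly bounded nonnegative weights with arm totals $n(1+o_P(1))$, computed in polynomial time from $(X_i,A_i)_{i\le n}$. No such weights make $\hat B$ consistent along every sequence of models with $\pi_a\ge1/(2K)$ and $m_a\in\mathcal M_k$.*

Part (i) covers the true IPWs, signed weights, separate weights for each coefficient, and augmentation by linear smoothers.

## 4 Discussion and Limitations

The spectrum of the weighted design matrix, singled out in [12], is a good target for balancing, but it has to be targeted directly. Roughly speaking, a kernel distance adds up the squared imbalances of about $p^k$ moments, and their sampling noise hides an imbalance along one direction. A spectral norm measures the worst direction.

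The limit theorem is proved for spherical covariates and non-integer $\alpha$. We do not describe the transitions at $n\asymp p^\ell$ or treat Wasserstein weights. Variable screening and nonlinear outcome modeling fall outside our lower bounds, and they may do better when the outcomes have further structure. Program (3) needs a lower bound on the overlap and is expensive for large $k$. We have not evaluated it numerically.

# A Preliminaries

We use symmetrization, contraction and decoupling [16], together with two inequalities for symmetric $D\times D$ matrices [15].

- *Khintchine.* For fixed $M_i$ and independent signs $\epsilon_i$,
$$\mathbb P\Big(\Big\|\sum\epsilon_iM_i\Big\|>t\Big)\le2D\exp\Big(-\frac{t^2}{2\|\sum M_i^2\|}\Big).$$
- *Chernoff.* For independent $0\preceq M_i\preceq LI$, with probability at least $1-\beta$,
$$\Big\|\sum M_i\Big\|\le C\Big(\Big\|\sum\mathbb EM_i\Big\|+L\log(D/\beta)\Big).$$

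Let $X$ be spherical. The spherical harmonics of degree $j$ form a space of dimension $N_j\ge\binom{p+j-2}{j}$, and $N_j\asymp p^j$ for fixed $j$. An orthonormal basis $h_j$ of this space satisfies
$$h_j(x)^Th_j(y)=N_jQ_j(x^Ty/p).$$
By hypercontractivity [2], each fixed $L^s$ norm, $1\le s<\infty$, is equivalent to the $L^2$ norm on $\mathcal P_\ell$, uniformly in $p$.

Let $\mathbf Q_j$ be the $n\times n$ matrix with entries $Q_j(X_i^TX_{i'}/p)$.

**Lemma A.1.** *If $X$ is spherical and $\alpha<\ell+1$, then $\sup_{j>\ell}\|\mathbf Q_j-I\|\to0$ in probability.*

*Proof.* For each fixed $j>\alpha$, [8, Proposition 3] gives $\mathbb E\|\mathbf Q_j-I\|\to0$. For $J=2\ell+2$,
$$\mathbb E\sum_{j\ge J}\|\mathbf Q_j-I\|_F^2\le n^2\sum_{j\ge J}\binom{p+j-2}{j}^{-1}=n^2\,\frac{p-2}{p-3}\binom{p+J-3}{J}^{-1}\to0.\qquad\square$$

**Lemma A.2.** *Under Assumption 2.1, nonnegative weights that depend only on $(X_i,A_i)_{i\le n}$ satisfy $\|\Psi-c_KI\otimes\Sigma\|\le c_K\delta(w)$. If $\delta(w)\le1/(2C_0)$, then*
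$$\mathcal R(\hat B)^2\le C\delta(w)^2+\frac C{n^2}\sum_iw_i^2\|X_i\|^2.$$

*Proof.* We have $\Psi-c_KI\otimes\Sigma=\sum_au_au_a^T\otimes E_a$ with $\|E_a\|\le\delta(w)$. This gives the first claim, and it gives $\Psi\succeq cI$ when $\delta(w)\le1/(2C_0)$. For any feasible $B$, the inequality $\mathcal L(\hat B)\le\mathcal L(B)$ implies
$$\|\hat B-B\|_F\le2\|\nabla\mathcal L(B)\|_F/\lambda_{\min}(\Psi). \tag{6}$$

The conditional mean of $-\nabla\mathcal L(B_\star)$ is
$$\sum_a\frac1n\sum_iT_{ia}w_iX_i\big(c_Km_a(X_i)-u_a^TB_\star^TX_i\big)u_a^T.$$
It vanishes if each weighted average is replaced by the expectation over $X$. By polarization, for unit $y,v$ and $d<k$, the weighted average of $(y^Tx)(v^Tx)^d$ is within $C\delta(w)$ of its expectation. Since $m_a\in\mathcal M_k$ and $\|B_\star\|_F\le C$, the conditional mean has norm at most $C\delta(w)$. The total conditional variance of the gradient is at most $c_K^2\sigma^2n^{-2}\sum_iw_i^2\|X_i\|^2$. Now apply (6) with $B=B_\star$. $\square$

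# B Proof of Theorem 3.1

Fix an arm and drop its index. Write $\|w\|_n^2=n^{-1}\sum_iT_iw_i^2$. Let $h=(h_0,\dots,h_\ell)$, so that $\|h(x)\|^2=D\asymp p^\ell$. Define the imbalance vector
$$b(w)=\frac1n\sum_ir_ih(X_i),$$
with blocks $b_0,\dots,b_\ell$. The constraints in (2) say that $w\ge0$ and $b_0(w)=0$. Steps 1–3 apply to all admissible kernels and penalties at once.

**Step 1: the population problem.** For $q\in\mathcal P_\ell$, write $q=q_+-q_-$ and put $G(q)=\frac12\mathbb E[\pi q_+^2]-\mathbb Eq$. Then
$$G(q)\ge\tfrac\eta2\|q_+\|_2^2-\|q_+\|_2+\mathbb Eq_-.$$
So $G(q)\le0=G(0)$ implies $\|q\|_1\le4/\eta$. Hence $G$ has a minimizer $q$, and $\|q\|_4\le C$ by norm equivalence.

Stationarity says that $q_+$ is feasible in (4). In particular, $\mathbb Eq=\mathbb E[\pi q_+^2]=:S$. Any feasible $w$ has $\mathbb E[\pi wq_+]\ge\mathbb E[\pi wq]=S$, and therefore
$$\mathbb E[\pi(w-q_+)^2]\le\mathbb E[\pi w^2]-S.$$
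Thus (4) has the unique solution $w^{(\ell)}=q_+$.

**Step 2: every small imbalance is attainable.** We claim that there is a constant $\rho>0$ such that, with probability tending to one,
$$\{b(w):w\in[0,2/\eta]^n\}\supseteq\{b:\|b\|\le\rho\}. \tag{7}$$
The set on the left is convex and compact. For a unit vector $\theta$ and $f=\theta^Th$, its support function is
$$\frac2{\eta n}\sum_iT_if(X_i)_+-\frac1n\sum_if(X_i).$$
The expectation of this quantity is at least $2\mathbb Ef_+-\mathbb Ef=\|f\|_1$. By norm equivalence, $\|f\|_1\ge2\rho$ for a constant $\rho>0$. By symmetrization and contraction, the deviation from the expectation is $O_P(\sqrt{D/n})$, uniformly in $\theta$. This proves (7).

The vector $e=b(q_+)$ has mean zero, and $\mathbb E\|e\|^2\le CD/n$. Choose $w'\in[0,2/\eta]^n$ with $b(w')=-\rho e/\|e\|$, and set
$$w^0=\frac{\rho q_++\|e\|w'}{\rho+\|e\|}.$$
If $e=0$, take $w^0=q_+$. Then $w^0\ge0$, $b(w^0)=0$ and $\|w^0\|_n^2=S+o_P(1)$.

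**Step 3: the high degrees act as a penalty.** Feasible weights satisfy $\|r\|^2/n=\|w\|_n^2-1$. Put
$$\tau=\zeta+\sum_{j>\ell}\kappa_j>0,\qquad H=\frac1\tau\Big(\zeta I+\sum_{j>\ell}\kappa_j\mathbf Q_j\Big).$$
Up to an additive constant, the objective in (2) equals
$$n^2\sum_{j=1}^\ell\frac{\kappa_j}{N_j}\|b_j(w)\|^2+\tau\,r^THr. \tag{8}$$
By Lemma A.1, $\|H-I\|=o_P(1)$ uniformly over kernels and penalties. The first term of (8) is nonnegative and vanishes at $w^0$. Comparing $\hat w$ with $w^0$ therefore gives $\|\hat w\|_n^2\le S+o_P(1)$.

Since $\hat w\ge0$,
$$\frac1n\sum_iT_i\hat w_iq_+(X_i)\ge\frac1n\sum_iT_i\hat w_iq(X_i)=S+\frac1n\sum_i\hat r_iq(X_i)+o_P(1).$$
Also $\|q_+\|_n^2=S+o_P(1)$. Expanding the square yields
$$\|\hat w-q_+\|_n^2\le\frac2n\Big|\sum_i\hat r_iq(X_i)\Big|+o_P(1), \tag{9}$$
again uniformly over kernels and penalties.

**Step 4: the energy kernel.** After division by $\sqrt{2p}$, the energy kernel is
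$$-\sqrt{1-s}=-1+\sum_{d\ge1}\beta_ds^d,\qquad s=x^Ty/p,$$
where $\beta_d>0$ and $\sum_d\beta_d=1$. Each $s^d$ is positive definite, so it is a convex combination of $Q_0,\dots,Q_d$. Its coefficient on $Q_d$ is $\prod_{i=0}^{d-1}\frac{p-2+i}{p-2+2i}$, which tends to one. Hence $\tau\le1$, and $\kappa_j\ge c$ for $1\le j\le\ell$.

Let $b'$ be $b(\hat w)$ with the blocks of degree above $d$ set to zero, and suppose $b'\ne0$. By (7), there is $w''\in[0,2/\eta]^n$ with $b(w'')=-\rho b'/\|b'\|$. It is feasible because $b'_0=0$. The derivative of (8) at $\hat w$ in the direction $w''-\hat w$ is nonnegative. Dropping its nonpositive terms gives
$$0\le-\frac{\rho n^2}{\|b'\|}\sum_{j=1}^d\frac{\kappa_j}{N_j}\|b_j(\hat w)\|^2+\tau\,\hat r^THr''\le-cn^2p^{-d}\|b'\|+O_P(n).$$
This proves (ii). Taking $d=\ell$ and applying (9) proves (i).

**Step 5: comparison with the IPW.** The function $1-\pi q_+$ is orthogonal to $\mathcal P_\ell$. Since $q_+=q+q_-$, it follows that $\mathbb E[(1-\pi q_+)q_+]=\mathbb Eq_-\ge0$. Hence, for every $f\in\mathcal P_\ell$,
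$$\mathbb E[\pi(1/\pi-q_+)^2]\le\mathbb E[\pi(1/\pi-q_+)(1/\pi-f)].$$
The Cauchy–Schwarz inequality gives the "if" part of (iii).

Conversely, suppose $\|q_+-1/\pi\|_2\to0$. Since $1/\pi\ge1$, we have $\mathbb P(q<0)\to0$. Together with $\|q\|_4\le C$, this gives $\|q_-\|_2\to0$. Thus $\|q-1/\pi\|_2\to0$. $\square$

# C Proofs of Theorem 3.2 and Proposition 3.3

## C.1 Proof of Theorem 3.2

**The model.** Let $t$ be the first coordinate of $X$. Take the orthogonal polynomial of degree $k$ for the law of $t$ restricted to $[-1,1]$. Let $g$ equal this polynomial on $[-1,1]$ and zero elsewhere, scaled to have positive leading coefficient and $\sup|g|=1/2$. The law of $t$ converges to $N(0,1)$, so $g_k:=\mathbb E[g(t)t^k]\ge c$.

For $f\in\mathcal P_{k-1}$, the conditional mean $\mathbb E[f(X)\mid t]$ is a polynomial of degree below $k$. Thus $g(t)$ is orthogonal to $\mathcal P_{k-1}$.

Use the propensity scores (5) with $v=e_1$. Put $\mu(x)=\beta t^{k-1}$ for a small constant $\beta>0$, and define
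$$\Gamma=\mathbb E[\phi\phi^T],\qquad\xi=c_K\mathbb E[\mu(X)\phi]=\frac{c_K}K(u_1-u_2)\otimes\mathbb E[g(t)\mu(X)X].$$
The eigenvalues of $\Gamma$ lie between positive constants. So does $\|\xi\|/\beta$, because $g_k\ge c$.

Set $\operatorname{vec}B_\star=-\Gamma^{-1}\xi/2$ and $m_a=\mu+u_a^TB_\star^Tx/c_K$. For small $\beta$, these functions belong to $\mathcal M_k$. The residual at $-B_\star$ is $e=c_KY+\phi^T\operatorname{vec}B_\star$, and it satisfies
$$\mathbb E[e\phi]=\xi+2\Gamma\operatorname{vec}B_\star=0. \tag{10}$$

**The weights are asymptotically constant.** We have $\ell=\lfloor\alpha\rfloor\le k-1$. Hence $q\equiv K$ is a stationary point of the convex function $G$ of Step 1 in every arm. Since $\sum_i\hat r_i=0$, (9) gives
$$\Delta^2:=\frac1n\sum_i(\hat w_i-K)^2=o_P(1),$$
uniformly over kernels and penalties.

**The estimator.** By the Cauchy–Schwarz inequality,
$$\|\nabla\mathcal L(-B_\star)\|_F\le K\Big\|\frac1n\sum_ie_i\phi_i\Big\|+\Delta\Big\|\frac1n\sum_ie_i^2\phi_i\phi_i^T\Big\|^{1/2}.$$
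The first term is $O_P(\sqrt{p/n})$ by (10). Every fixed moment of $e$ is bounded, $\|\phi_i\|^2=p$, and $\alpha>1$. So $\|\mathbb E[e^2\phi\phi^T]\|\le C$ and $\max_ie_i^2\|\phi_i\|^2=o_P(n/\log n)$. After truncation, the Chernoff inequality shows that the last matrix norm is $O_P(1)$. The gradient therefore tends to zero.

For a unit vector $y$ and $M>0$,
$$y^T\Psi y\ge\frac Kn\sum_i\min\{(\phi_i^Ty)^2,M\}-M\Delta.$$
Each summand has expectation at least $y^T\Gamma y-C/M$, which exceeds a positive constant for a large fixed $M$. By contraction, the average is within $O_P(\sqrt{p/n})$ of its expectation, uniformly in $y$. Hence $\lambda_{\min}(\Psi)\ge c$ with probability tending to one. Now (6) gives $\|\hat B+B_\star\|_F\to0$.

The rule defined by $-B_\star$ minimizes $m_a(x)$ over $a$ at every $x$. The value of the learned rule exceeds its value by at most $C\|\hat B+B_\star\|_F$. The gap between the best and worst values is at least $c\|B_\star\|_F$, by norm equivalence for linear functions.

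If $k=2$, then for each fixed unit $y\in\mathbb R^{K-1}$,
$$(y\otimes e_1)^T\Psi(y\otimes e_1)=c_K+g_2\big\{(u_1^Ty)^2-(u_2^Ty)^2\big\}+o_P(1).$$
The choices $y=u_1$ and $y=u_2$ give $c_K\pm g_2\{1-(K-1)^{-2}\}+o_P(1)$. For $K\ge3$ these values are separated, which completes (i).

For (ii), Theorem 3.1(ii) and the bound $\|n^{-1}\sum_ih(X_i)-\mathbb Eh\|=O_P(\sqrt{D/n})$ give $\delta(\hat w)\to0$. Step 3 gives $n^{-2}\sum_i\hat w_i^2\|X_i\|^2=O_P(p/n)$. Apply Lemma A.2. $\square$

## C.2 Proof of Proposition 3.3

Fix an arm and work on the separation event. Since $\sum_ir_i=0$, the energy objective is proportional to
$$F(r)=\int_0^\infty r^TG_sr\,s^{-3/2}\,ds,\qquad(G_s)_{ij}=e^{-s\|X_i-X_j\|^2}.$$
Put $s_0=2\log n/(cp)$, where $c$ is the separation constant, and put $\tau=2/\sqrt{s_0}$. For $s\ge s_0$ we have $\|G_s-I\|\le1/n$.

For signs $u,u'$,
$$e^{-s(u-u')^2}=1-\theta_s+\theta_suu',\qquad\theta_s=\frac{1-e^{-4s}}2\le2s.$$
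Let $G_s^Z$ be the analogue of $G_s$ for the $Z_i$, and put $r_i^S=r_i\prod_{j\in S}U_{ij}$. Then
$$r^TG_sr=\sum_{S\subseteq[k]}(1-\theta_s)^{k-|S|}\theta_s^{|S|}\,(r^S)^TG_s^Zr^S,$$
and every term is nonnegative. Integrate over $(0,s_0)$ against $s^{-3/2}ds$. Let $F_0(r)$ be $\tau\|r\|^2$ plus the contribution of $S=\emptyset$, and let $F_1(r)$ be the contribution of the other sets. Then
$$|F(r)-F_0(r)-F_1(r)|\le\tau\|r\|^2/n.$$

Let $r^0$ minimize $F_0$ over the feasible set. It depends only on the $A_i$ and $Z_i$. Compare it with the vector $\bar r$ given by equal weights within the arm, for which $\|\bar r\|^2=O_P(n)$. Because the $Z_i$ are independent of the $A_i$,
$$\mathbb E[F_0(\bar r)\mid A_1,\dots,A_n]\le\big(\tau+C\,\mathbb E\|Z_1-Z_2\|\big)\|\bar r\|^2.$$
Hence $\|r^0\|^2=O_P(n\sqrt{\log n})$.

Given the $A_i$ and $Z_i$, the $U_i$ are independent, and $\prod_{j\in S}U_{ij}$ has mean zero for $\emptyset\ne S\ne[k]$. For $S=[k]$, use $\|G_s^Z\|\le n$. The conditional mean of $F_1(r^0)$ is therefore at most
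$$C\|r^0\|^2\int_0^{s_0}(s+ns^k)s^{-3/2}\,ds\le C\tau\|r^0\|^2(s_0+ns_0^k).$$

Strong convexity of $F_0$ and optimality of $\hat r$ for $F$ give
$$\tau\|\hat r-r^0\|^2\le F_0(\hat r)-F_0(r^0)\le F_1(r^0)+\frac\tau n\big(\|\hat r\|^2+\|r^0\|^2\big).$$
Since $\alpha<k$, the quantity $s_0+ns_0^k$ is polynomially small in $p$. Thus $\|\hat r-r^0\|^2=o_P(n)$.

Under the weights corresponding to $r^0$, the weighted average of $f(U_i)$ has conditional mean $\mathbb E[f(U)\mid A=a]$ and conditional variance $O_P(\sqrt{\log n}/n)$. The Cauchy–Schwarz inequality transfers this limit to $\hat w$. $\square$

# D Proof of Theorem 3.4

We use the main theorem of [6]. For a centered sub-Gaussian vector $X$ and each integer $m\ge1$, the polynomial
$$C\|v\|^{2m}-\mathbb E(v^TX)^{2m}$$
is a sum of squares, where $C$ depends only on $m$ and the sub-Gaussian norm. Multiplying $X$ by an independent sign shows that centering is not needed.

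In this section, $\lesssim$ hides a factor $C(\log n)^C$.

**Lemma D.1.** *Under the conditions of Theorem 3.4, for $0\le d\le k$ and independent signs $\epsilon_i$,*
$$\mathbb E\Big\|\sum_i\epsilon_iX_i^{\otimes d}\Big\|_{\rm s}\lesssim\sqrt{np^{k/2}}.$$

*Proof.* For $d\le1$, the left side is at most $C\sqrt{np}$.

For $1\le m\le k$, define
$$\Lambda_m=I+\mathbb E[X^{\otimes m}(X^{\otimes m})^T],\qquad z_m=\Lambda_m^{1/2}v^{\otimes m},$$
$$P_{i,m}=\Lambda_m^{-1/2}X_i^{\otimes m}(X_i^{\otimes m})^T\Lambda_m^{-1/2}.$$
Then $(v^TX_i)^{2m}=z_m^TP_{i,m}z_m$, $\mathbb EP_{i,m}\preceq I$ and $\|P_{i,m}\|\le\|X_i\|^{2m}$.

By [6], $C\|v\|^{2m}-\|z_m\|^2$ is a sum of squares. So is its product with $C\|v\|^{2m}+\|z_m\|^2$. Every pseudo-expectation therefore satisfies
$$\tilde{\mathbb E}\|z_m\|^2\le C\quad(m\le k),\qquad\tilde{\mathbb E}\|z_m\|^4\le C\quad(2m\le k). \tag{11}$$

Sub-Gaussian tails and the Chernoff inequality, applied after truncation, give
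$$\max_i\|X_i\|^2\lesssim p,\qquad\max_{i\ne j}|X_i^TX_j|\lesssim\sqrt p,\qquad\Big\|\sum_iP_{i,m}\Big\|\lesssim n+p^m\quad(m\le k) \tag{12}$$
outside an event of probability $n^{-C'}$, for any prescribed $C'$. The norm in the lemma is at most $\sum_i\|X_i\|^d$, so the exceptional event contributes negligibly when $C'$ is large. We now condition on covariates satisfying (12).

Let $m=\lfloor d/2\rfloor$, $P_i=P_{i,m}$ and $z=z_m$. Since $p^m\le n$, we have $\|\sum_iP_i^2\|\lesssim np^m$.

*Even order, $d=2m$.* By (11), the norm is at most $C\|\sum_i\epsilon_iP_i\|$. By the Khintchine inequality, its expectation is $\lesssim\sqrt{np^m}$.

*Odd order, $d=2m+1$.* Put $y(v)=\sum_i\epsilon_i(v^TX_i)^{2m}X_i$. The Cauchy–Schwarz inequality holds for pseudo-expectations, so
$$\big(\tilde{\mathbb E}\,v^Ty(v)\big)^2\le\tilde{\mathbb E}\|y(v)\|^2=\sum_i\|X_i\|^2\,\tilde{\mathbb E}(v^TX_i)^{4m}+\tilde{\mathbb E}\,(z\otimes z)^TW(z\otimes z),$$
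where
$$W=\sum_{i\ne j}\epsilon_i\epsilon_j(X_i^TX_j)\,P_i\otimes P_j.$$
By (11) and (12) at level $2m$, the first term is $\lesssim p(n+p^{2m})$. By (11), the second is at most $C\|W\|$.

Let $\epsilon'_j$ be fresh signs and put $W_i=\sum_{j\ne i}\epsilon'_j(X_i^TX_j)P_j$. The Khintchine inequality and a union bound give $\mathbb E\max_i\|W_i\|\lesssim\sqrt{np^{m+1}}$. Decoupling and a second use of the Khintchine inequality give
$$\mathbb E\|W\|\le4\,\mathbb E\Big\|\sum_i\epsilon_iP_i\otimes W_i\Big\|\lesssim\Big\|\sum_iP_i^2\Big\|^{1/2}\,\mathbb E\max_i\|W_i\|\lesssim np^{d/2}.$$
The expected squared norm is thus $\lesssim np+p^d+np^{d/2}$. This is $\lesssim np^{k/2}$, because $n\ge p^{k/2}$. $\square$

***Proof of Theorem 3.4.*** The weights $1/\pi_a(X_i)$ are feasible in (3). Hence
$$\delta(\hat w)\le\max_{a,d}\Big\|\frac1n\sum_i\Big(\frac{T_{ia}}{\pi_a(X_i)}-1\Big)X_i^{\otimes d}\Big\|_{\rm s}+\max_d\Big\|\frac1n\sum_iX_i^{\otimes d}-\mathbb EX^{\otimes d}\Big\|_{\rm s}.$$
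Both expressions are averages of independent centered tensors, and the multipliers in the first are bounded by $1/\eta$. Symmetrization, contraction and Lemma D.1 give $\mathbb E\delta(\hat w)\le\varepsilon_n$.

On the event $\delta(\hat w)\le1/(2C_0)$,
$$\frac1{n^2}\sum_i\hat w_i^2\|X_i\|^2\le\frac{\operatorname{tr}\Psi}{\eta n}\le\frac{Cp}n.$$
Lemma A.2 and Markov's inequality now give (i) and (ii). $\square$

# E Proof of Theorem 3.6

**Part (i).** Suppose $\mathcal R\le1/2$, since otherwise there is nothing to prove. The means $m_a=u_a^TB^Tx/c_K$ with $\|B\|_F\le1$ belong to $\mathcal M_k$. Their conditional biases give
$$\Big\|c_K^{-1}\sum_i\gamma_i\phi_i^T-I\Big\|\le\frac12.$$
Taking traces yields $\sqrt p\sum_i\|\gamma_i\|\ge p/2$, and hence $\sum_i\|\gamma_i\|^2\ge p/(4n)$. The noise alone then forces $\mathcal R^2\ge\sigma^2p/(4n)$. This settles $k=2$.

For $k\ge3$, consider the treatment-free effects
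$$\mu_i(x)=c\sqrt{N_{k-1}}\,Q_{k-1}(X_i^Tx/p),\qquad i=1,\dots,n.$$
Each is a polynomial of degree $k-1$ in the projection $X_i^Tx/\sqrt p$, and it has $L^2$ norm $c$. The moments of a projection converge to Gaussian moments, so the coefficients of this polynomial are $O(c)$. Thus $\mu_i\in\mathcal M_k$ for small $c$.

If every $m_a$ equals $\mu_i$, then $B_\star=0$. Therefore
$$\mathcal R^2\ge\frac1n\sum_i\Big\|\sum_j\mu_i(X_j)\gamma_j\Big\|^2\ge\frac{c^2N_{k-1}}n\,\lambda_{\min}(\mathbf Q_{k-1})^2\sum_j\|\gamma_j\|^2.$$
Since $\alpha\le k/2<k-1$, Lemma A.1 gives $\lambda_{\min}(\mathbf Q_{k-1})\to1$. The right side is then at least a constant times $p^k/n^2$, which is bounded away from zero.

**Part (ii).** Suppose such weights exist, with upper bound $\bar w$. By permuting the units at random, we may assume that the procedure treats them symmetrically.

Fix a small $\epsilon>0$ and put $M=\epsilon^{-1/(2k)}$. Let $H_k$ be the monic Hermite polynomial. Take the monic orthogonal polynomial of degree $k$ for $N(0,1)$ restricted to $[-M,M]$. Let $\tilde H$ equal this polynomial on $[-M,M]$ and zero elsewhere.

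The truncated moments differ from the Gaussian moments by less than any power of $\epsilon$. Hence $\|\tilde H-H_k\|_1=O(\epsilon^2)$ and $\sup|\tilde H|=O(\epsilon^{-1/2})$. So $g=\epsilon\tilde H$ satisfies the conditions of Hypothesis 3.5. Draw the data from (5), and write $t_i=v^TX_i$.

For $0\le d<k$, consider the noiseless outcomes $Y_i=t_i^d$, for which $B_\star=0$. The weights are the same for every $d$. Since they are bounded and $\alpha>1$, we have $\|\Psi\|=O_P(1)$. Consistency and the normal equations then imply $n^{-1}\sum_iw_it_i^d\phi_i\to0$. Take the inner product with $(u_1-u_2)\otimes v$, and use the arm totals for the constant term of $H_k$. This gives
$$\frac1n\sum_iw_i(T_{i1}-T_{i2})H_k(t_i)\to0$$
in probability. Second moments are bounded, so the expectation also tends to zero.

Let $W_a$ be the weight that the procedure gives unit 1 when its label is overwritten by $a$, clipped to $[0,\bar w]$. Given $X_1$ and $v$, this weight is independent of $A_1$. Writing $g=g(t_1)$, the preceding limit yields
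$$\mathbb E[(W_1-W_2)g]+\mathbb E[(W_1+W_2)g^2]=O(\epsilon^3)+o(1). \tag{13}$$

The total for arm 1 gives $\mathbb E[(1+g)W_1]/K\to1$, so $\mathbb EW_1\ge1-o(1)$. Choose $c_1>0$ such that $\mathbb P(|\tilde H(t_1)|\le c_1)\le1/(4\bar w)$ for all small $\epsilon$. Then $\mathbb E[W_1g^2]\ge c_1^2\epsilon^2/2$ for large $p$.

Now consider the statistic
$$\Xi=(T_{11}-T_{12})(W_1-W_2).$$
Under (5), its mean is $2K^{-1}\mathbb E[(W_1-W_2)g]$. By (13), this is at most $-c\epsilon^2$ for a small fixed $\epsilon$ and all large $p$. Under $\pi_a\equiv1/K$, the label $A_1$ is independent of $(W_1,W_2)$, so the mean is zero.

The statistic is computable in polynomial time, and $|\Xi|\le\bar w$. The test that rejects with probability $(1-\Xi/\bar w)/2$ therefore has advantage bounded away from zero. This contradicts Hypothesis 3.5. $\square$
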